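# LEARNING A DIFFERENTIAL NETWORK FROM SMALL SOURCES WITH DIFFERENT BASELINE NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank-based methods for differential networks pool datasets by assuming that all sources share their latent correlation matrices. We remove this assumption. Each source may have its own dense baseline network and its own monotone distortions, and only the change between two conditions is shared. Let $\theta$ be the smallest change and $R\theta$ a bound on the Frobenius norm of all changes. A polynomial-time algorithm recovers the differential network from $\theta^{-2}+R^2$ samples in total, up to logarithmic factors, provided each source has $(2+o(1))\log R/\log\log R$ samples per condition. For small sources this total is optimal up to logarithmic factors. No bounded source size is enough: for every fixed size, there are two non-paranormal models with different differential networks that no number of sources can separate. For elliptical copulas, under polynomial scaling, $\log R/\log\log R$ is the exact order of the source size at which the optimal total becomes attainable.

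*Key words and phrases:* data integration, differential network, D-trace loss, incidental parameters, Kendall's tau.

## 1 Introduction

A differential network is the difference $\Delta^*$ between the precision matrices of a system under two conditions. Zhao, Cai and Li (2014) showed that a sparse difference can be estimated even when both matrices are dense. Yuan et al. (2017) did this with the lasso-penalized D-trace loss. Xu and Gu (2016) allowed unknown monotone transformations and elliptical latent variables.

Nikahd and Motahari (2024) consider several sources, each with its own transformations. They average Kendall's tau over the sources and obtain the same order of sample complexity as Yuan et al. (2017) obtain for homogeneous data. Their analysis requires an irrepresentability condition. For $s$ changes of size at least $\theta$, their sufficient sample size is of order $s^6\theta^{-2}\log d$. They also require every source to have the same two latent networks.

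Cohorts and laboratories can differ in dependence structure as well as in marginal scale. Zhang et al. (2016) therefore fit platform-specific networks by penalized likelihood. Related theory treats transfer and meta learning of sparse precision matrices (Zhang, Zheng and Honorio, 2021; Zhao, Ma and Kolar, 2024). We know of no guarantee that covers dense, source-specific networks observed through unknown transformations.

This paper determines when such sources can be pooled. Each source brings order $d^2$ nuisance parameters and only a few observations, so the problem is of the type introduced by Neyman and Scott (1948). Either kind of heterogeneity alone can be handled with one or two samples per source (Remark 1). The two together require a source size that grows without bound, although very slowly.

The proofs use several existing ideas.

- Polynomial approximation paired with moment matching goes back to Lepski, Nemirovski and Spokoiny (1999).
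- The selection step is a form of stagewise matching pursuit (Donoho et al., 2012).
- Hiding a parameter behind a dense nuisance is familiar from regression (Bradic, Fan and Zhu, 2022).
- Failure of identification with short panels, and its approximate repair, have analogues in binary choice models (Chamberlain, 2010; Dhaene and Weidner, 2023).

Section 2 describes the model and the method, Section 3 states the results, and Section 4 records their limits. Sections S1–S6 contain the proofs.

### 1.1 Notation

We write $\langle A,B\rangle=\operatorname{tr}(AB^\top)$. The symbols $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_\infty$ denote the Frobenius (or Euclidean), operator and maximum norms. The entrywise product is $\circ$, and $P_{\mathcal A}$ sets the entries outside $\mathcal A$ to zero. A number $K\ge2$ is fixed throughout. Positive constants $c,C$ depend only on $K$ and may change between occurrences.

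## 2 Model and method

### 2.1 Problem setting

Let $\Sigma$ be a $d\times d$ correlation matrix, $d\geq2$. Let $Y=\xi\Sigma^{1/2}U$, where $U$ is uniform on the sphere and $\xi>0$ is independent of $U$. If $g_1,\dots,g_d$ are continuous and strictly increasing, the vector $(g_1(Y_1),\dots,g_d(Y_d))$ is *transelliptical*. It is *non-paranormal* if $Y\sim\mathcal N(0,\Sigma)$.

Source $r\in\{1,\dots,N\}$ provides $m_r$ transelliptical observations under each condition, with correlation matrices $\Sigma_r$ and $\Sigma'_r$. All observations are independent. The transformations and the law of $\xi$ may depend on the source and the condition. Put $n=\sum_r m_r$.

For $R\ge3$, the class $\mathcal P(d,\theta,R)$ consists of the models satisfying:

- **(A1)** $\Sigma_r^{-1}-(\Sigma_r')^{-1}=\Delta^*$ for every $r$.
- **(A2)** The eigenvalues of all $\Sigma_r$ and $\Sigma'_r$ lie in $[1/K,K]$.
- **(A3)** Each nonzero entry of $\Delta^*$ has magnitude at least $\theta$, and $\|\Delta^*\|\le R\theta$.

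The *baselines* $(\Sigma_r,\Sigma'_r)$ are otherwise arbitrary. If $\Delta^*$ has $s$ nonzero entries of comparable size, one can take $R^2$ of order $s$. In all cases, $\|\Delta^*\|^2\le K^2s$.

**Example.** Averaging over sources can create false edges. Let $y_1,y_2$ be standard Gaussians with correlation $\varrho\neq0$. Put
$$x_i=\tfrac14 w y_i+\tfrac{\sqrt{15}}4\epsilon_i,$$
with independent standard Gaussian noise. Take $w=1$ in half of the sources and $w=-1$ in the rest. The second condition reverses the signs of $x_2$ and $y_2$.

In every source, the only differential edge is $y_1y_2$. Averaging Kendall's tau cancels all correlations between $x$ and $y$, but keeps the correlation $\varrho/16$ between $x_1$ and $x_2$. The pooled model therefore has the false edge $x_1x_2$, even with infinite data.

### 2.2 Covariance estimator

We pool estimating equations, which requires a nearly unbiased correlation estimate within each source. Let $\ell$ be the least positive integer such that
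$$\eta:=\sum_{k>\ell}\frac{k(\pi/2)^k}{k!}\le\frac{c_0}{R},$$
where $c_0=c_0(K)$ is sufficiently small. By Stirling's formula,
$$m_0:=2\ell=(2+o(1))\frac{\log R}{\log\log R}\qquad(R\to\infty).$$
Cut every source into *pieces* with $m_0$ observations per condition, discarding the remainder.

Within one piece and one condition, pair the observations. Let $\mathbf s_1,\dots,\mathbf s_\ell\in\{\pm1\}^d$ be the signs of the paired differences. The difference of two independent latent vectors is elliptical with the same $\Sigma$. Hence $\mathbf s_i$ has the law of the sign vector of $\mathcal N(0,\Sigma)$, and
$$\mathbb E\,\mathbf s_i\mathbf s_i^\top=\tau:=\tfrac2\pi\arcsin\Sigma$$
entrywise (Lindskog, McNeil and Schmock, 2003).

For $k\le\ell$, form $\lfloor\ell/k\rfloor$ disjoint groups of $k$ sign vectors. Let $U_k$ be the average of $zz^\top$ over these groups, where $z$ is the entrywise product of a group. Then $\mathbb EU_k=\tau^{\circ k}$. Writing $\sin(\pi x/2)=\sum_k a_kx^k$, define
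$$\widehat\Sigma=\sum_{k\le\ell}a_kU_k,\qquad
\Psi(\Delta)=\frac1{4K^2}\left\{\frac{\widehat\Sigma\Delta\widehat\Sigma'+\widehat\Sigma'\Delta\widehat\Sigma}{2}+\widehat\Sigma-\widehat\Sigma'\right\}.$$
This is a scaled D-trace gradient. No positive semidefinite projection is used.

**Lemma 1.** *Put $\kappa=16K^4$. For symmetric $\Delta$ and $W$,*
$$\mathbb E\Psi(\Delta)=\Gamma(\Delta-\Delta^*)+b,\qquad
\operatorname{Var}\langle W,\Psi(\Delta)\rangle\le\frac{C(1+\|\Delta\|^2)\|W\|^2}{m_0}.$$
*Here $\Gamma$ is self-adjoint with spectrum in $[1/\kappa,1]$, and $\|b\|\le C\eta\|\Delta^*\|$. Both depend on the source.*

### 2.3 Proposed algorithm

Set
$$a=\frac1{8\kappa},\qquad p=\frac{a^2}{4(\kappa+2)^2},\qquad L=Q=\lceil C\log R\rceil,\qquad B=\lceil C\log(dR)\rceil .$$
A *batch* is a collection of pieces containing $M$ observations per condition, where $M$ is the least multiple of $m_0$ exceeding $C(\theta^{-2}+R^2)$. Each batch is used once.

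A *run* on a symmetric set of entries $\mathcal A$ uses $2L$ batches. Let $\Psi_t$ be the average of $\Psi$ over batch $t$. Starting from $\Delta_0=0$, the run computes
$$\Delta_{t+1}=\Delta_t-P_{\mathcal A}\Psi_t(\Delta_t),\qquad
\widehat G=-\frac1L\sum_{t=L}^{2L-1}\Psi_t(\Delta_t).$$

**Algorithm 1.**

1. Set $\mathcal A=\emptyset$.
2. Repeat $Q$ times: perform $B$ runs on $\mathcal A$, and add every entry $e$ for which $|\widehat G_e|>a\theta/4$ in at least $pB/4$ runs.
3. Perform $B$ further runs and take the entrywise median of their matrices $\Delta_L$.
4. Set entries of magnitude below $\theta/2$ to zero, and return the result $\widehat\Delta$.

### 2.4 Computational complexity

Each $\widehat\Sigma$ is a combination of $O(m_0\log m_0)$ matrices of rank one. A piece therefore costs $O(d^2m_0\log m_0)$ operations, and the algorithm costs $O(nd^2\log m_0)$.

## 3 Main results

**Theorem 1.** *Suppose that $m_r\ge m_0$ for all $r$ and*
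$$n\ge C(\theta^{-2}+R^2)(\log R)^2\log(dR).$$
*For every model in $\mathcal P(d,\theta,R)$, with probability at least $1-1/(dR)$,*
$$\operatorname{sign}\widehat\Delta=\operatorname{sign}\Delta^*
\quad\text{and}\quad\|\widehat\Delta-\Delta^*\|_\infty\le\theta/4 .$$

For the lower bounds, let all sources have size $m$. Define $n^*(m)$ as the least total $Nm$ at which some procedure recovers the support of $\Delta^*$ with probability at least $3/4$ throughout $\mathcal P(d,\theta,R)$. Define $n^*_{\rm NPN}(m)\le n^*(m)$ in the same way for the non-paranormal subclass. Procedures need not be efficient or based on ranks.

**Theorem 2.** *If $\theta\le c$ and $C\le R\le\sqrt d$, then for every $m$,*
$$n^*_{\rm NPN}(m)\ge c\left(\frac{\log d}{\theta^2}+\frac{R^2}{m}\right).$$

Theorem 1 is thus optimal up to logarithmic factors whenever $m$ or $R\theta$ is at most polylogarithmic. The first term is needed even for homogeneous Gaussian data. When $R\theta$ is bounded and $m\ge m_0$, heterogeneity therefore costs only logarithmic factors.

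**Theorem 3.** *For every $m$ there is $\theta_m>0$ such that $n^*_{\rm NPN}(m)=\infty$ whenever $d\ge11$, $\theta\le\theta_m$ and $R\theta\ge1$.*

**Theorem 4.** *Let $\varepsilon_m=(Cm)^{-Cm}$, with $C$ sufficiently large. If $\theta\le\varepsilon_m$, $R\theta\ge1$ and $d\ge8R^2\theta^2$, then*
$$n^*(m)\ge\varepsilon_mR^4\theta^2.$$

Substituting into Theorems 1, 2 and 4 locates the threshold in the source size.

**Corollary 1.** *Fix $\alpha\in(0,1)$. Let $R\to\infty$, with $\theta=R^{-\alpha}$ and $R^2\le d\le R^{O(1)}$. There is $c_\alpha>0$ such that*
$$
\begin{aligned}
n^*(m)&=R^{2+o(1)}&&\text{if } m_0\le m\le R^{o(1)},\\
n^*(m)&\ge R^{3-\alpha}&&\text{if } m\le c_\alpha\log R/\log\log R .
\end{aligned}
$$

**Remark 1.** If the baseline is common, sign vectors from different sources have the same law and can be regrouped into pieces. Theorem 1 then needs only $m_r\ge2$. If instead the baselines vary but centered Gaussian data are observed directly, $\widehat\Sigma=YY^\top$ satisfies Lemma 1 with $b=0$. One observation per condition then suffices. The threshold arises only when both kinds of heterogeneity are present.

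## 4 Conclusion

Sources that share only their differential network can be pooled at a nearly optimal rate, without irrepresentability or sparse baselines. Each source must exceed a minimum size, which does not depend on the dimension.

Two gaps remain. For large sources, Theorems 1 and 2 can differ by a factor of order $m$, besides logarithms. Also, Theorem 4 uses heavy-tailed elliptical laws. For Gaussian copulas we prove that the necessary source size diverges and is $O(\log R/\log\log R)$, but we do not determine its order. The algorithm takes $\theta$, $R$ and $K$ as inputs.

## S1 Proof of Lemma 1

We bound the bias, then the variance of a quadratic form in signs, and finally the variance of $\Psi$.

**Bias.** Schur's inequality gives $\|W\circ V\|_{\rm op}\le\|W\|_{\rm op}$ for every correlation matrix $V$. The arcsine series writes $\tau$ as a convex combination of the matrices $\Sigma^{\circ j}$, $j\geq1$. Hence $\tau$ is a correlation matrix and $\|\tau^{\circ k}\|_{\rm op}\le K$.

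Put $\bar\Sigma=\mathbb E\widehat\Sigma$ and $E=\Sigma-\bar\Sigma=\sum_{k>\ell}a_k\tau^{\circ k}$. Then $\|E\|_{\rm op}\le K\eta$. For small $c_0$, the eigenvalues of $\bar\Sigma$ and $\bar\Sigma'$ lie in $[1/(2K),2K]$. Therefore
$$\Gamma(W)=(\bar\Sigma W\bar\Sigma'+\bar\Sigma'W\bar\Sigma)/(8K^2)$$
has the stated spectrum.

Off-diagonal correlations have magnitude at most $1-1/K$, and $\Sigma'-\Sigma=\Sigma\Delta^*\Sigma'$. It follows that
$$\|E-E'\|\le\eta\|\tau-\tau'\|\le\eta\sqrt K\,\|\Sigma-\Sigma'\|\le\eta K^{5/2}\|\Delta^*\|.$$
The matrix $4K^2b$ is the symmetric part of $\bar\Sigma\Delta^*\bar\Sigma'-\Sigma\Delta^*\Sigma'-E+E'$. This proves the bound on $b$.

**Quadratic forms.** We claim that
$$\operatorname{Var}(\mathbf s^\top W\mathbf s)\le10K^4\|W\|^2. \tag{S1.1}$$
We may assume that $W$ is symmetric with zero diagonal. Following Barber and Kolar (2018), write $\mathbf s=\operatorname{sign}(K^{-1/2}Z+Y)$, with independent $Z\sim\mathcal N(0,I)$ and $Y\sim\mathcal N(0,\Sigma-I/K)$.

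Given $Y$, the signs are independent. Their means $\mu_i$ are odd, $\sqrt K$-Lipschitz functions of $Y_i$. Thus
$$\operatorname{Var}(\mathbf s^\top W\mathbf s\mid Y)\le4\|W\mu\|^2+2\|W\|^2.$$
The Gaussian Poincaré inequality gives
$$\mathbb E\|W\mu\|^2\le K^2\|W\|^2,\qquad \operatorname{Var}(\mu^\top W\mu)\le4K^2\,\mathbb E\|W\mu\|^2.$$
Together these prove (S1.1).

Conjugating $W$ by a diagonal sign matrix preserves its norm. By the Efron–Stein inequality, (S1.1) holds for a product of $k$ sign vectors with an extra factor $k$. Since $\lfloor\ell/k\rfloor\ge\ell/(2k)$ and $\sum_k k|a_k|<\infty$, summing standard deviations gives, for every $W$,
$$\operatorname{Var}\langle W,\widehat\Sigma\rangle\le C\|W\|^2/\ell. \tag{S1.2}$$

**Variance of $\Psi$.** Expand $\Psi$ in the independent matrices $H=\widehat\Sigma-\bar\Sigma$ and $H'=\widehat\Sigma'-\bar\Sigma'$. Inequality (S1.2) bounds the linear terms. For the product term, apply it first given $H'$ and then to each entry of $WH'\Delta$:
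$$\mathbb E\langle W,H\Delta H'\rangle^2\le\frac C\ell\,\mathbb E\|WH'\Delta\|^2\le\frac C{\ell^2}\|W\|^2\|\Delta\|^2.\qquad\square$$

## S2 Proof of Theorem 1

Different batches have different Hessians, so we measure progress by the missed signal $u=P_{\mathcal A^c}\Delta^*$. Lemma 2 shows that the mean of a run points toward $u$, and Lemma 3 bounds its fluctuations.

Put $\epsilon=a/16$. The mean of $\Psi_t(\Delta)$ is $\Gamma_t(\Delta-\Delta^*)+b_t$, where $\Gamma_t$ has spectrum in $[1/\kappa,1]$. We choose $c_0$ so that $\|b_t\|\le\epsilon\theta/(2\kappa)$.

**Lemma 2.** *For fixed $\mathcal A$, let $G=\mathbb E\widehat G$. If $u\ne0$, then*
$$\langle G,u\rangle\ge a\|u\|^2,\qquad\|G\|\le(\kappa+2)\|u\|.$$
*If $u=0$, then $\|G\|\le2\epsilon\theta$ and $\|\mathbb E\Delta_L-\Delta^*\|\le\epsilon\theta$.*

*Proof.* Put $x_t=\mathbb E\Delta_t-P_{\mathcal A}\Delta^*$, $e_t=x_t-u$ and $g_t=\Gamma_te_t+b_t$. Batches are independent, so $\mathbb E\Psi_t(\Delta_t)=g_t$ and $x_{t+1}=x_t-P_{\mathcal A}g_t$. Hence
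$$\|x_{t+1}\|\le(1-1/\kappa)\|x_t\|+\|u\|+\epsilon\theta/(2\kappa),$$
which gives
$$\|x_t\|\le e^{-t/\kappa}R\theta+\kappa\|u\|+\epsilon\theta/2. \tag{S2.1}$$
For $t\ge L$ we obtain $\|x_t\|\le\kappa\|u\|+\epsilon\theta$ and $\|g_t\|\le(\kappa+1)\|u\|+2\epsilon\theta$. Since $u\ne0$ implies $\|u\|\ge\theta$, all the norm bounds follow.

Suppose that $u\neq0$. Then $\|e_t\|\ge\|u\|\ge\theta$, so $\|e_t-g_t\|\le(1-\frac1{2\kappa})\|e_t\|$. Moreover,
$$\|e_t\|^2=\|x_t\|^2+\|u\|^2,\qquad
\|e_t-g_t\|^2\ge\|x_{t+1}\|^2+\|u\|^2+2\langle g_t,u\rangle.$$
Therefore
$$-2\langle g_t,u\rangle\ge\|x_{t+1}\|^2-\|x_t\|^2+\|u\|^2/(2\kappa).$$
Averaging over $L\le t<2L$ yields
$$2\langle G,u\rangle\ge\Big(\frac1{2\kappa}-\frac{(\kappa+1)^2}{L}\Big)\|u\|^2\ge2a\|u\|^2.\qquad\square$$

**Lemma 3.** *If $M\ge C|\mathcal A|$, every entry of $\widehat G$ and of $\Delta_L$ has variance at most $C(1+R^2\theta^2)/M$.*

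*Proof.* Let $\zeta_t$ be $\Psi_t(\Delta_t)$ minus its conditional mean given earlier batches. Then
$$\Delta_{t+1}-\mathbb E\Delta_{t+1}=P_{\mathcal A}(I-\Gamma_t)(\Delta_t-\mathbb E\Delta_t)-P_{\mathcal A}\zeta_t.$$
The linear maps are deterministic with norm at most $1-1/\kappa$, and the $\zeta_t$ are martingale differences. With $h_t=\max_{j<t}\mathbb E\|\Delta_j\|^2$, Lemma 1 gives
$$\operatorname{Var}\langle W,\Delta_t\rangle\le C(1+h_t)\|W\|^2/M. \tag{S2.2}$$
Summing over the entries in $\mathcal A$ and using (S2.1), we find
$$\mathbb E\|\Delta_t\|^2\le(\kappa+3)^2R^2\theta^2+(1+h_t)/2.$$
By induction, $h_t\le1+2(\kappa+3)^2R^2\theta^2$. The claim follows from (S2.2) and the identity $\Psi_t(\Delta_t)-g_t=\zeta_t+\Gamma_t(\Delta_t-\mathbb E\Delta_t)$. $\square$

We now analyze one round, conditionally on the earlier rounds. Assume that $|\mathcal A|\le C_1R^2$, with $C_1$ determined below.

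Call a run *accurate at $e$* if $|\widehat G_e-G_e|\le a\theta/8$, where $G$ is the mean of that run. By Lemma 3 and Chebyshev's inequality, a run is inaccurate at $e$ with probability at most $p/16$. By Hoeffding's inequality, except with probability $(dR)^{-1}/(Q+1)$, every entry has at most $pB/8$ inaccurate runs. We work on this event.

Suppose that $u\ne0$. Call $e$ *large* in a run if $|G_e|>a\theta/2$. By (A3), the other entries contribute at most $a\|u\|^2/2$ to $\langle G,u\rangle$. Lemma 2 and the Cauchy–Schwarz inequality then give, in every run,
$$\sum_{e\text{ large}}u_e^2\ge p\|u\|^2 .$$
Consequently, the entries that are large in at least $pB/2$ runs carry at least a fraction $p/2$ of $\|u\|^2$. All of them are added. Thus $\|u\|^2$ shrinks by the factor $1-p/2$.

Conversely, an added entry satisfies $|G_e|>a\theta/8$ in at least $pB/8$ runs. By Lemma 2, at most $C\|u\|^2/\theta^2$ entries are added, and none is added if $u=0$. Summing a geometric series gives $|\mathcal A|\le C_1R^2$ in every round, with $C_1$ independent of $M$. This closes the induction.

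After $Q$ rounds, $\|u\|<\theta$, so $u=0$. By Lemmas 2 and 3, each entry of each final $\Delta_L$ is within $\theta/4$ of its target with probability at least $3/4$. Hoeffding's inequality gives this accuracy for all medians, except with probability $(dR)^{-1}/(Q+1)$. Thresholding then recovers the signs.

The algorithm uses $2L(Q+1)BM$ observations per condition, and cutting sources into pieces loses at most half of the data. $\square$

## S3 Proof of Theorem 2

We prove the two terms separately, with directly observed Gaussian data. Unused coordinates are independent standard Gaussians.

**First term.** Choose one of $\lfloor d/2\rfloor$ disjoint pairs. In every source, give it correlation $\theta$ under the first condition and $-\theta$ under the second. These models belong to the class and have distinct supports. Each is within Kullback–Leibler divergence $2n\theta^2$ of the independent model. Fano's inequality gives $n\ge c\theta^{-2}\log d$.

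**Second term.** We use a *reflection model*. Its variables form two sets $(x_1,y_1)$ and $(x_2,y_2)$, where $x_i$ is a scalar and $y_i$ is a vector. The second condition is obtained by reversing the signs of the second set. Thus $\Delta^*$ equals twice $\Sigma^{-1}$ on entries joining the sets, and vanishes elsewhere. A source is equivalent to $2m$ observations from the first condition. Write
$$x_\pm=(x_1\pm x_2)/\sqrt2,\qquad y_\pm=(y_1\pm y_2)/\sqrt2.$$

Let $k=\lfloor cR^2\rfloor$ and $\varrho=8\theta$. Let $(y_{1j},y_{2j})$, $j\le k$, be independent standard Gaussian pairs with correlation $\varrho$.

- Under $P_0$, each source draws $w$ uniformly from $\{\pm k^{-1/2}\}^k$, and $x_i=\frac14w^\top y_i+\frac{\sqrt{15}}4\epsilon_i$.
- Under $P_1$, the pair $(x_1,x_2)$ has correlation $\varrho/16$ and is independent of $y$.

Both models have weight $-2\varrho/(1-\varrho^2)$ on each edge $y_{1j}y_{2j}$. The model $P_1$ has the further edge $x_1x_2$, of magnitude at least $\theta$. There are no other edges, and (A1)–(A3) hold.

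The marginal laws of $x$ and of $y$ agree in the two models. Given $w$, the correlations $\lambda_\pm$ between $x_\pm$ and $w^\top y_\pm$ satisfy $\lambda_\pm^2\le1/8$. Let $V=\langle w,w'\rangle$ for an independent copy $w'$. Mehler's formula gives, for one source,
$$1+\chi^2(P_0\,\|\,P_1)=\mathbb E\prod_\pm(1-\lambda_\pm^2V)^{-2m}\le\mathbb E\,e^{\beta V+mV^2},$$
where $\beta=2m(\lambda_+^2+\lambda_-^2)\le m$.

The variable $V$ is sub-Gaussian with variance proxy $1/k$. For $k\ge8m$, the Cauchy–Schwarz inequality bounds the right side by
$$e^{m^2/k}(1-4m/k)^{-1/4}\le e^{3m^2/k}.$$
If $Nm^2\le k/10$, the laws of $N$ sources are therefore at total variation distance below $1/2$. Recovery with probability $3/4$ is then impossible. Hence $Nm\ge cR^2/m$. $\square$

## S4 Reduction to ranks

The remaining lower bounds are proved for ranks. The next lemma extends them to all procedures, by a Ramsey argument of the kind used by Moran, Snir and Manber (1985). A *column* consists of the $m$ values of one coordinate in one source under one condition.

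**Lemma 4.** *Let $P_0,P_1$ be laws of the full latent array. Suppose that they have densities, and that all entries have the same continuous, strictly increasing distribution function $F$. Suppose that the laws of the within-column ranks are at total variation distance below $1/2$. Then, for every test, there are transformations under which its two error probabilities sum to more than $1/2$.*

*Proof.* Let $J=2Nmd$ and let $\phi:\mathbb R^J\to[0,1]$ be the test. Put $\bar\phi(z)=\int_{[0,1]^J}\phi(z+v)\,dv$. Color each $J$-set of positive even integers by the values of $\bar\phi$ at its $J!$ arrangements, rounded down to multiples of $\delta>0$. Ramsey's theorem gives an infinite set all of whose $J$-subsets have the same color.

Assign to the columns, in a fixed order, disjoint runs $z_1<\dots<z_q$ of this set. In each column use the transformation
$$x\mapsto z_j+qF(x)-(j-1)\qquad\text{when }j-1\le qF(x)<j.$$

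Let $q\to\infty$. On the $F$ scale, each latent density is approximated in $L^1$ by its averages over grid cells. The fractional parts thus become uniform and independent of the cells, in total variation. Also, with probability tending to one, no two entries of a column share a cell. On that event, the rounded value of $\bar\phi$ at the integer parts depends only on the ranks.

Hence $\mathbb E_i\phi$ is within $\delta+o(1)$ of the expectation of a single rank test, for $i=0,1$. The finitely many jumps of the transformations can be bridged on sets of arbitrarily small probability. Taking $\delta$ small proves the lemma. $\square$

## S5 Proof of Theorem 3

We construct two distributions of baselines that give exactly the same law of ranks but have different differential networks. First we express rank probabilities as iterated integrals. We then find a curve of baselines, with one edge absent from $\Delta^*$, along which these probabilities satisfy no additional linear relation. A convexity argument finishes the proof. It suffices to take $d=11$ and $m\ge2$.

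### S5.1 Rank probabilities and angles

Let $\mathcal C=\{\Omega\succ0:\operatorname{diag}\Omega^{-1}=1\}$. For any prescribed off-diagonal entries, exactly one diagonal gives a point of $\mathcal C$, namely the minimizer of $\operatorname{tr}\Omega-\log\det\Omega$. The off-diagonal entries therefore give a global chart $\mathcal C\cong\mathbb R^{55}$, which is analytic and algebraic. With $\Sigma=\Omega^{-1}$, the normal space at $\Omega$ is
$$\mathcal V(\Omega)=\{\Sigma D\Sigma:D\text{ diagonal}\}.$$

A rank pattern of one source is the event that certain linearly independent differences are positive. Its probability is a nonsingular Gaussian orthant probability $O$. The Schläfli–Plackett formula (Plackett, 1954) states that
$$dO=\frac1{2\pi}\sum_{i<j}O_{ij}\,d\arcsin r_{ij}.$$
Here $r_{ij}$ are the correlations, and $O_{ij}$ is the orthant probability of the remaining variables given that variables $i$ and $j$ are zero.

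Repeated use of this formula produces finitely many *angles*. Each is the arcsine of a partial correlation of fixed linear forms. Each is analytic on $\mathcal C^2$ and depends on at most one of $\Omega,\Omega'$. Choose a maximal subfamily $\Theta_1,\dots,\Theta_q$ that is linearly independent modulo constants.

Fix a base point. As in Aomoto (1977), every linear combination $f$ of rank probabilities has a finite expansion
$$f(\text{endpoint})=\sum_wc_wI_w \tag{S5.1}$$
along any path from that point. The sum is over words in $\{1,\dots,q\}$, with $I_\emptyset=1$ and $I_{iw}=\int I_w\,d\Theta_i$. The constants $c_w$ do not depend on the path.

An *algebraic arc* is an analytic path whose coordinates are algebraic functions of its parameter. Part (ii) below uses the criterion of Deneufchâtel et al. (2011), whose short argument we include.

**Lemma 5.** *Along an algebraic arc:*

*(i) a linear combination of the $\Theta_i$ that is algebraic is constant;*

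*(ii) if no nonzero integer combination of the $\Theta_i$ is constant, then the $I_w$ are linearly independent.*

*Proof.* The functions $g_i=\exp(\sqrt{-1}\,\Theta_i)$ are algebraic. Any finite collection of algebraic functions is meromorphic on a common compact Riemann surface. There, a combination of the forms $d\log g_i$ has at most simple poles. The differential of a nonconstant meromorphic function has a pole of order at least two. This proves (i).

Suppose that $\sum a_i\Theta_i$ is constant for a nonzero complex vector $a$. Taking residues gives $\sum a_i\operatorname{div}g_i=0$. This integer linear system then has a nonzero integer solution, for which $\prod g_i^{a_i}$ is constant. Under the hypothesis of (ii), therefore, no nonzero complex combination is constant. By (i), none is algebraic.

Suppose that $\sum c_wI_w=0$ is a nontrivial relation with algebraic coefficients. Order words by length and then lexicographically. Choose a relation with the smallest leading word $w_0$, and normalize $c_{w_0}=1$. The word $w_0$ is not empty. Differentiation removes the leading term, so the differentiated relation is trivial:
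$$c_w'=-\sum_i\Theta_i'\,c_{iw}\quad\text{for all }w.$$
The coefficients of words of maximal length are thus constant. Writing $w_0=i_0w_1$, we find that $c_{w_1}$ is, up to a constant, a nonzero combination of the $\Theta_i$. Since $c_{w_1}$ is algebraic, this is a contradiction. $\square$

### S5.2 A curve of baselines

Let $\mathcal H=\{(\Omega,\Omega')\in\mathcal C^2:\Omega_{12}=\Omega'_{12}\}$. Call a pair *regular* if $\mathcal V(\Omega)\cap\mathcal V(\Omega')=0$. At such a pair, $(\Omega,\Omega')\mapsto\Omega-\Omega'$ is a submersion from $\mathcal C^2$ to the symmetric matrices.

**Lemma 6.** *Arbitrarily near $(I,I)$, there is an algebraic arc of regular pairs in $\mathcal H$ on which $\Omega-\Omega'$ is constant and no nonzero integer combination of the $\Theta_i$ is constant.*

*Proof.* **Step 1: normal spaces are generically independent.** We show that the normal spaces of four matrices with a common $(1,2)$ entry form a direct sum, on an open dense set of such quadruples. By analyticity, one example suffices.

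Let $E_1,E_2,E_3$ be the adjacency matrices of the cycles on $\mathbb Z_{11}$ with steps $2,3,4$. Take $I$ and the three points of $\mathcal C$ with off-diagonal parts $\delta E_j$. Their inverses are $\Sigma_j=I-\delta E_j+O(\delta^2)$. If $D_0+\sum_j\Sigma_jD_j\Sigma_j=0$, its off-diagonal part gives
$$\sum_{j=1}^3(E_jD_j+D_jE_j)=O(\delta)\max_{j\ge1}\|D_j\|.$$
The cycles are odd and edge-disjoint, so the map on the left is injective. For small $\delta$, all $D_j$ vanish. In particular, regular pairs are dense in $\mathcal H$.

**Step 2: a combination that is constant on fibers depends only on the $(1,2)$ entries.** Write a nonzero integer combination as $\Theta(\Omega)-\Theta'(\Omega')$. Suppose that its differential vanishes along the fibers of $\Omega-\Omega'$ on a nonempty open set of regular pairs in $\mathcal H$.

Let $\mathcal G(\Omega)$ be the set of symmetric matrices representing $d\Theta$ at $\Omega$. It is a translate of $\mathcal V(\Omega)$. Define $\mathcal G'(\Omega')$ likewise. The fiber has tangent space $(\mathcal V(\Omega)+\mathcal V(\Omega'))^\perp$, embedded diagonally. Our supposition therefore says that $\mathcal G(\Omega)$ meets $\mathcal G'(\Omega')$.

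Choose $\Omega_1,\Omega_2,\Omega'_1,\Omega'_2$ as in Step 1, with all four pairs $(\Omega_i,\Omega'_j)$ in the open set. Let $A_{ij}$ be the intersection points. In the identity
$$(A_{11}-A_{12})+(A_{12}-A_{22})+(A_{22}-A_{21})+(A_{21}-A_{11})=0,$$
the terms belong to the four independent normal spaces. All of them vanish, so $A_{11}\in\mathcal G(\Omega_2)$.

This remains true when $\Omega_2$ moves slightly with its $(1,2)$ entry fixed. On that slice, $\Theta$ locally equals $\langle A_{11},\Omega\rangle$ plus a constant. By Lemma 5(i), it is locally constant there. This holds for an open set of $\Omega_2$. By analyticity, $\Theta$ depends only on $\Omega_{12}$ throughout $\mathcal C$.

**Step 3: such a combination is constant.** For independent standard Gaussians $Z_j$, set
$$X_1=\sqrt{1-\beta^2}\,Z_1+\beta Z_2,\qquad X_2=\delta Z_2+\sqrt{1-\delta^2}\,Z_3,\qquad X_j=Z_j\ \ (j\ge3).$$
The correlation matrix $\Sigma_{\beta,\delta}$ of $X$ satisfies
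$$(\Sigma_{\beta,\delta}^{-1})_{12}=-\frac{\beta}{\delta(1-\beta^2)},\qquad
(1-|\beta|)\Sigma_{0,\delta}\preceq\Sigma_{\beta,\delta}\preceq(1+|\beta|)\Sigma_{0,\delta}.$$
The inequalities pass to independent copies, linear images and Schur complements. Each angle therefore differs between the two matrices by $o(1)$ as $\beta\to0$, uniformly in $\delta$.

Let $\beta,\delta\to0$ while the displayed entry equals any prescribed nonzero number. It follows that $\Theta$ is constant. The same argument applies to $\Theta'$. This contradicts the independence of the $\Theta_i$ modulo constants.

**Step 4: choice of the arc.** For each nonzero integer combination, the regular pairs at which its differential vanishes on the fiber form a relatively closed set with empty interior. By Baire's theorem, a regular pair arbitrarily near $(I,I)$ avoids all these sets. Choose a tangent direction to its fiber outside the countably many kernels. The fiber is a smooth algebraic set near this pair, so it contains an algebraic arc with that tangent. $\square$

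### S5.3 Completion of the proof

Take the arc of Lemma 6 close enough to $(I,I)$ that (A2) holds strictly and its common difference $\Delta^0$ has norm below $1$. Note that $\Delta^0_{12}=0$.

By (S5.1) and Lemma 5(ii), a combination of rank probabilities that vanishes on the arc vanishes on all of $\mathcal C^2$. Let $\Pi(\Omega,\Omega')$ be the vector of rank probabilities. There are thus points $p_0,\dots,p_J$ of the arc whose images form a full-dimensional simplex in the affine hull of $\Pi(\mathcal C^2)$.

By regularity, for small $t$ there are points $p_j(t)\to p_j$ with common difference
$$\Delta^t=\Delta^0+t(e_1e_2^\top+e_2e_1^\top).$$
For a fixed small $t>0$, the barycenter of the $\Pi(p_j)$ is a convex combination of the $\Pi(p_j(t))$.

Drawing baselines independently from either of these two mixtures gives the same law of ranks, for every $N$. The edge $\{1,2\}$ is absent in one model and present in the other. Let $\theta_m$ be the smallest nonzero magnitude in $\Delta^0$ and $\Delta^t$, and apply Lemma 4. $\square$

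## S6 Proof of Theorem 4

Heavy tails reduce ranks to signs, so that a correlation is seen only through a polynomial in its arcsine. We combine this with a reflection model whose hidden part is adjusted to remove the leading term of the $\chi^2$ distance. Lemma 7 supplies the adjustment, and Lemma 8 supplies the moment matching.

### S6.1 Two lemmas

Put $\delta=1/100$. For $v>0$ define
$$r(v)=\frac{\sqrt{1+4\delta^2v^2}-1}{2\delta},\qquad a_\pm(v)=v\pm r(v),\qquad v_\pm=a_\pm(1).$$
Then $1/a_--1/a_+=2\delta$. The function $r$ is strictly convex, and $a_+/a_-$ is strictly increasing.

Call a pair of $4\times4$ covariance matrices
$$S_\pm=\begin{pmatrix}1\pm\rho&c_\pm^\top\\c_\pm&V_\pm\end{pmatrix}$$
*$t$-admissible* if $\operatorname{diag}(S_++S_-)=2$ and $S_-^{-1}-S_+^{-1}=2E_t$, where $E_t=\operatorname{diag}(t,\delta,\delta,\delta)$. The first diagonal entry of the identity $S_+-S_-=2S_+E_tS_-$ gives
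$$\delta\,c_+^\top c_-=\rho-t(1-\rho^2). \tag{S6.1}$$
Put $z=(\|c_+\|^2,\ \|c_-\|^2,\ \operatorname{tr}V_+-3v_+)$.

**Lemma 7.** *There is $(\rho_0,z_0)$ such that every $(\rho,z,t)$ near $(\rho_0,z_0,0)$ is realized by a $t$-admissible pair. The pair depends smoothly on $(\rho,z,t)$ and satisfies $\|S_\pm-I\|_{\rm op}\le1/10$.*

*Proof.* In $\mathbb R^3$, let $o_1=e_1$ and $o_{2,3}=(e_2\pm e_3)/\sqrt2$. Let $(v_1,v_2,v_3)=(1,1+q,1-q)$, with $q$ near $1/100$. Define
$$H_q=\sum_i\tfrac12\{a_+(v_i)^{-1}+a_-(v_i)^{-1}\}o_io_i^\top,\qquad
S_\pm^{-1}=\begin{pmatrix}1&-b^\top\\-b&H_q\end{pmatrix}+D\mp E_t,$$
with $D$ diagonal.

At $b=0$, $t=0$ and $D=0$, the diagonal constraint holds. Its derivative in $D$ is $-(S_+\circ S_++S_-\circ S_-)$, which is invertible. The constraint therefore determines $D$ smoothly as a function of $(q,b,t)$.

Set $t=0$ and $b=\lambda\sum_i\beta_io_i$. Then $c_\pm=\lambda\sum_ia_\pm(v_i)\beta_io_i+O(\lambda^2)$. The map
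$$(\beta,q)\mapsto\big(\lambda^{-2}\|c_+\|^2,\ \lambda^{-2}c_+^\top c_-,\ \lambda^{-2}\|c_-\|^2,\ \operatorname{tr}V_+\big)$$
extends smoothly to $\lambda=0$, where its Jacobian is block triangular.

At $\beta=(1,1,1)$, the first block has columns $2(a_+^2,a_+a_-,a_-^2)(v_i)$. This is a rescaled Vandermonde matrix with distinct nodes. The last block is $r'(1+q)-r'(1-q)>0$. For a fixed small $\lambda>0$, the quantities $(z,c_+^\top c_-,t)$ are therefore local coordinates. By (S6.1), so are $(\rho,z,t)$. $\square$

**Lemma 8.** *Fix a nondegenerate closed interval $\mathcal I\subset[-1,1]$. If polynomials $P,Q$ have degree below $J$ and their largest coefficient has magnitude $1$, then*
$$\|P+Q\sin\|_{L^2(\mathcal I)}\ge(CJ)^{-CJ},$$
*where $C$ depends only on $\mathcal I$.*

*Proof.* Let $f=P+Q\sin$ and $h=\sup_{\mathcal I}|f|$. On the complex disc of radius $4$, $|f|\le C^J$. The two-constants theorem gives $|f|\le C^Jh^\omega$ on the disc of radius $2$, for some $\omega=\omega(\mathcal I)>0$.

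The operator $(1+\partial^2)^J$ annihilates $Q\sin$. Inverting it on polynomials gives
$$P=\sum_{2j<J}\binom{-J}{j}\partial^{2j}(1+\partial^2)^Jf.$$
By Cauchy's estimates, $|P|\le(CJ)^{3J}h^\omega$ on $[-1,1]$. A bound of the same form holds for $Q=(f-P)/\sin$ on $[1/2,1]$. The coefficients of these polynomials are at most $C^J$ times their suprema on these intervals. Hence $h\ge(CJ)^{-CJ}$. Since $|f'|\le CJ^2$ on $\mathcal I$, the $L^2$ bound follows. $\square$

### S6.2 The models

Use the reflection model of Section S3 with $y_1,y_2\in\mathbb R^{3k}$, where $k=\lfloor R^2\theta^2\rfloor$. Split the $3k$ coordinates into three equal blocks. Each source draws independent unit vectors $w_1,w_2,w_3$. The vector $w_j$ is supported on block $j$ and has independent uniform entries $\pm k^{-1/2}$ there.

Given a $t$-admissible pair, apply one uniformly random permutation to the last three indices of both matrices. Let the $+$ and $-$ variables be independent, with
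$$(x_\pm,w_1^\top y_\pm,w_2^\top y_\pm,w_3^\top y_\pm)\sim\mathcal N(0,S_\pm).$$
Orthogonally to the $w_j$, let $y_\pm$ be independent isotropic Gaussian noise of variance $v_\pm$.

The $w_j$ have disjoint supports, so all original variables have variance $1$. The block of the precision matrix joining the two sets is $-\operatorname{diag}(t,\delta I)$. Thus $\Delta^*$ has weight $-2t$ on $x_1x_2$ and weight $-2\delta$ on each $y_{1j}y_{2j}$, in every source. For $t\in\{0,\theta\}$, assumptions (A1)–(A3) hold, and the $6k+2$ variables fit within $d$.

Multiply each Gaussian observation by an independent factor $e^{\Lambda U}$, with $U$ uniform on $[0,1]$. The result is elliptical. As $\Lambda\to\infty$, with probability tending to one, its ranks are determined by the Gaussian signs and the variables $U$. By Lemma 4, it suffices to prove indistinguishability when each observation reveals $\sigma=(\operatorname{sign}x_1,\operatorname{sign}x_2)$ and the whole Gaussian vector $y$.

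### S6.3 Expansion of the likelihood

Let $P_*$ be the reference law of one source under which $\sigma$ is uniform and $y_\pm\sim\mathcal N(0,v_\pm I)$, all independently. Let $\xi_j\in\mathbb R^{4m}$ collect the values $w_j^\top y_\pm/\sqrt{v_\pm}$ over the $2m$ observations.

Given $w$, and after averaging over the permutation, the likelihood ratio is a function $f(\sigma,\xi_1,\xi_2,\xi_3)$. It is a conditional expectation of an average of products of $2m$ Gaussian density ratios, each of fixed dimension with covariances near the identity. Hence both its $L^2$ norm and its $L^2$ Lipschitz constant in $S_\pm$ are at most $C^m$.

For any square-integrable $f$, let $f_\nu$ be its component of Hermite degree $\nu_j$ in $\xi_j$, $j=1,2,3$. Mehler's formula gives
$$\|\mathbb E_wf\|_{L^2(P_*)}^2=\sum_\nu\|f_\nu\|_2^2\prod_{j=1}^3\mathbb E\langle w_j,w'_j\rangle^{\nu_j}. \tag{S6.2}$$
The weight is zero if some $\nu_j$ is odd. It is at most $3/k^2$ if $|\nu|\ge4$. It remains to compute the components $\nu=0$ and $\nu=2e_j$.

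Put $\varphi=\arcsin\rho$. Their coefficients are expectations of a product of sign characters, one from $\{1,\sigma_1,\sigma_2,\sigma_1\sigma_2\}$ for each observation, times a Hermite polynomial. The characters have means $1,0,0,2\varphi/\pi$. Given $x$, the variables $w_j^\top y_+$ and $w_j^\top y_-$ are independent, with
$$\text{mean }\ \frac{c_{\pm,j}\,x_\pm}{1\pm\rho},\qquad\text{variance }\ (V_\pm)_{jj}-\frac{c_{\pm,j}^2}{1\pm\rho}.$$
The random permutation averages these coefficients over $j$. There are three cases.

1. *Degree zero.* The coefficients are constant multiples of $\varphi^i$, with $i\le2m$.
2. *Degree two, with both factors $+$ or both $-$.* The coefficients are homogeneous linear functions of $z$, with coefficients depending only on $\varphi$. Here we use $\operatorname{tr}V_--3v_-=-z_3$.
3. *Degree two, with one factor of each kind.* If both come from the same observation, the coefficient vanishes, because $x_+x_-=(x_1^2-x_2^2)/2$ is orthogonal to all four characters. Otherwise, use
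$$\frac{\mathbb E\sigma_1x_\pm}{1\pm\rho}=\frac1{\sqrt\pi},\qquad\frac{\mathbb E\sigma_2x_\pm}{1\pm\rho}=\pm\frac1{\sqrt\pi},$$
and note that the two even characters are orthogonal to $x_\pm$. By (S6.1), the coefficients are constant multiples of $\varphi^ih_t(\varphi)$, where $i\le2m$ and $h_t(\varphi)=\sin\varphi-t\cos^2\varphi$.

### S6.4 Moment matching

Let $\mu$ be the uniform probability measure on a fixed small interval around $\arcsin\rho_0$. The *uncoupled* $t$-admissible pair has $c_\pm=0$, $V_\pm=v_\pm I$ and angle $\varphi_t\in[0,2t]$ solving $h_t(\varphi_t)=0$. It contributes only to $\nu=0$.

Each source is uncoupled with probability $1/2$. Otherwise its pair is drawn from Lemma 7 as follows.

- Under $P_0$: $t=0$, $\varphi\sim\mu$ and $z=z_0$.
- Under $P_1$: $t=\theta$, $\varphi\sim(1+\psi)\mu$ and $z=z_0/(1+\psi(\varphi))$.

The choice of $z$ matches all coefficients of case 2. Those of cases 1 and 3 match if, for $0\le i\le2m$,
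$$\int\varphi^i\psi\,d\mu=-\varphi_\theta^i\,\mathbf 1\{i\ge1\},\qquad
\int\varphi^ih_\theta\,\psi\,d\mu=\theta\int\varphi^i\cos^2\varphi\,d\mu. \tag{S6.3}$$
Every right side has magnitude at most $2\theta$.

By Lemma 8, the Gram matrix of $\{\varphi^i,\varphi^ih_0\}_{i\le2m}$ in $L^2(\mu)$ has least eigenvalue at least $(Cm)^{-Cm}$. Replacing $h_0$ by $h_\theta$ changes it by at most $Cm\theta$ in operator norm. Since $\theta\le\varepsilon_m$, system (S6.3) has a solution in the span of $\{\varphi^i,\varphi^ih_\theta\}_{i\le2m}$ with
$$\|\psi\|_\infty\le(Cm)^{Cm}\theta.$$
Taking the constant in $\varepsilon_m$ large makes this as small as needed. Then $(1+\psi)\mu$ is a probability measure, and Lemma 7 applies to all the parameters used.

Let $f^0,f^1$ be the two prior averages of $f$. Their difference has no component with $\nu=0$ or $\nu=2e_j$, and its norm is at most $C^m(\|\psi\|_\infty+\theta)$. The uncoupled null has law $P_*$, so $P_0\ge P_*/2$. Equation (S6.2) now gives, for one source,
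$$\chi^2(P_1\,\|\,P_0)\le2\|\mathbb E_w(f^1-f^0)\|^2_{L^2(P_*)}\le(Cm)^{Cm}\frac{\theta^2}{k^2}.$$

Since $k\ge R^2\theta^2/2$, the laws of $N\le\varepsilon_mR^4\theta^2$ sources are at total variation distance below $1/2$. The edge $x_1x_2$ is absent under $P_0$ and present under $P_1$. The reduction in Section S6.2 completes the proof. $\square$

## References

Aomoto, K. (1977). Analytic structure of Schläfli function. *Nagoya Mathematical Journal 68*, 1–16.

Barber, R. F. and M. Kolar (2018). ROCKET: Robust confidence intervals via Kendall's tau for transelliptical graphical models. *The Annals of Statistics 46*, 3422–3450.

Bradic, J., J. Fan, and Y. Zhu (2022). Testability of high-dimensional linear models with nonsparse structures. *The Annals of Statistics 50*, 615–639.

Chamberlain, G. (2010). Binary response models for panel data: Identification and information. *Econometrica 78*, 159–168.

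Deneufchâtel, M., G. H. E. Duchamp, V. Hoang Ngoc Minh, and A. I. Solomon (2011). Independence of hyperlogarithms over function fields via algebraic combinatorics. *Lecture Notes in Computer Science 6742*, 127–139.

Dhaene, G. and M. Weidner (2023). Approximate functional differencing. *SERIEs 14*, 379–416.

Donoho, D. L., Y. Tsaig, I. Drori, and J.-L. Starck (2012). Sparse solution of underdetermined systems of linear equations by stagewise orthogonal matching pursuit. *IEEE Transactions on Information Theory 58*, 1094–1121.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields 113*, 221–253.

Lindskog, F., A. McNeil, and U. Schmock (2003). Kendall's tau for elliptical distributions. In *Credit Risk: Measurement, Evaluation and Management*, pp. 149–156. Physica-Verlag.

Moran, S., M. Snir, and U. Manber (1985). Applications of Ramsey's theorem to decision tree complexity. *Journal of the ACM 32*, 938–949.

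Neyman, J. and E. L. Scott (1948). Consistent estimates based on partially consistent observations. *Econometrica 16*, 1–32.

Nikahd, M. and S. A. Motahari (2024). Efficient learning of sparse differential networks in multi-source non-paranormal models. Early version: arXiv:2410.02496. Accepted version and supplement: *Statistica Sinica*, doi:10.5705/ss.202025.0275.

Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika 41*, 351–360.

Xu, P. and Q. Gu (2016). Semiparametric differential graph models. *Advances in Neural Information Processing Systems 29*, 1064–1072.

Yuan, H., R. Xi, C. Chen, and M. Deng (2017). Differential network analysis via lasso penalized D-trace loss. *Biometrika 104*, 755–770.

Zhang, Q., Y. Zheng, and J. Honorio (2021). Meta learning for support recovery in high-dimensional precision matrix estimation. *Proceedings of the 38th International Conference on Machine Learning*.

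Zhang, X.-F., L. Ou-Yang, X.-M. Zhao, and H. Yan (2016). Differential network analysis from cross-platform gene expression data. *Scientific Reports 6*, 34112.

Zhao, B., C. Ma, and M. Kolar (2024). Trans-Glasso: A transfer learning approach to precision matrix estimation. arXiv:2411.15624.

Zhao, S. D., T. T. Cai, and H. Li (2014). Direct estimation of differential networks. *Biometrika 101*, 253–268.
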